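\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}
\usepackage{thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\BH}{\textsf{BH}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Diag}{Diag}

\title{Kraus rank controls the support of a low-degree quantum channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large an environment is needed to implement a quantum channel of Pauli
degree $d$ that acts on many qubits. For every fixed even $d$ we prove the following
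about $n$-qubit channels of degree $d$ and Kraus rank $r$: $(i)$ they act on at most
$r^{1+o(1)}$ qubits, and the exponent $1$ is optimal; $(ii)$ the largest possible
$\ell_1$-norm of their Pauli coefficients is $r^{(d-1)/2+o(1)}$; and $(iii)$ they can be
learned to error $\eps$ in diamond norm with $r^{3d/2+o(1)}/\eps^2$ queries. None of
these bounds depends on $n$. We also show that the exponent in the Bohnenblust--Hille
inequality for channels is optimal. Our main tool is a random gradient ascent whose
coordinates are balanced by Brouwer's fixed point theorem.
\end{abstract}

\section{Introduction}

A basic reason why low-degree Boolean functions are easy to learn is that they have few
variables. Nisan and Szegedy~\cite{NS94} showed that a function
$f:\{-1,1\}^n\to\{-1,1\}$ of degree $k$ depends on at most $k2^{k-1}$ of its inputs.
Bounded functions need not be juntas, and for them the Bohnenblust--Hille ($\BH$)
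inequality serves as a substitute: it gives a sparse approximation in $\ell_2$-distance.

Arunachalam, Dutt, Escudero Guti\'errez and Palazuelos~\cite{ADEP24} brought the second
approach to quantum channels. They expand an $n$-qubit channel as
\[
 \Phi(\rho)=\sum_{x,y\in\{0,1,2,3\}^n}\widehat\Phi(x,y)\,\sigma_x\rho\,\sigma_y
\]
and say that it has degree at most $d$ if $\widehat\Phi(x,y)=0$ whenever $|x|+|y|>d$.
They prove a $\BH$ inequality for such channels, and use it to learn them in
$\ell_2$-distance with a number of queries independent of $n$. They leave open whether
this is possible in worst-case distances, and whether low-degree unitaries have bounded
Pauli $\ell_1$-norm.

At first sight the approach through juntas is unavailable for channels, because
$\rho\mapsto\frac1n\sum_i Z_i\rho Z_i$ has degree $2$ and acts on every qubit. However,
this channel records the location of the error in an $n$-dimensional environment. The
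least dimension of an environment, initially in a pure state, that implements $\Phi$ is
the \emph{Kraus rank} of $\Phi$, which is also the rank of the matrix $\widehat\Phi$.
This suggests the following question.

\begin{quote}
\centering
\emph{Can a low-degree channel act on many more qubits than the dimension of its
environment?}
\end{quote}

One might expect that a channel of degree $d$ could reuse an $r$-dimensional environment
to address $r^{\Omega(d)}$ qubits. We show that it cannot: the degree affects the
constant, but not the exponent of $r$. The degree of a channel is always even
(Section~\ref{sec:prelim}), so throughout the paper $d=2k\geq2$. We write $C(d,\eta)$ for
quantities bounded by $\exp(d^{O(d/\eta)})$, where $\eta\in(0,1]$.

\subsection{Technical contribution: Counting qubits of arbitrarily small influence}

The proof of Nisan and Szegedy uses that every relevant variable has influence at least
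$2^{1-k}$. Nothing similar is true for operators, as is seen from the unitary
$\eps X\otimes X+\sqrt{1-\eps^2}\,Y\otimes I$ of Montanaro and Osborne~\cite{MO10}. The
quantum $\BH$ inequalities~\cite{VZ24,ADEP24} and the quantum Friedgut
theorem~\cite{RWZ24} lead to approximations that discard the qubits of small influence,
and do not bound how many there are. We count them in three steps.

\begin{enumerate}
\item We extract from the identity $\sum_\ell K_\ell^*K_\ell=I$ an inequality for a
classical polynomial $a$ with values in $\R^{2r}$. It bounds $a$ at each point by its
derivatives at that point, and it survives any rescaling of the variables that we wish
to count.
\item We run a random gradient ascent on $a$. If $m$ partial derivatives have comparable
sizes and the others are no larger, then one step makes $|a|^2$ about $m/r$ times larger
than the sum of their squares, because they all lie in $\R^{2r}$. By the inequality, the
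derivatives must then grow by a similar factor. Their total growth is at most about
$n^{k}$, so after $T$ steps we expect $(m/r)^T\lesssim n^k$.
\item The ascent may destroy the balance between the derivatives, and rescaling the
variables changes the ascent. We break this circle with Brouwer's theorem, which provides
one rescaling adapted to all $T$ steps.
\end{enumerate}

Some of the ingredients are borrowed. Evaluating operators on product states to obtain
classical polynomials is the method of~\cite{HM17,VZ24}. A single random greedy step is
used in~\cite{HM17} to find large eigenvalues of local Hamiltonians. Lowering the degree
by removing a maximal family of disjoint top monomials is an argument of Nisan and
Smolensky (see~\cite{BW02}). The balanced iteration is, to our knowledge, new, and it is
what makes the exponent of $r$ independent of $d$.

\subsection{Result 1: The number of relevant qubits}

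A qubit is \emph{relevant} for $\Phi$ if some Kraus operator acts non-trivially on it.
Thus $\Phi$ is the tensor product of a channel on its relevant qubits and the identity
channel on the others.

\begin{restatable}{theorem}{junta}\label{thm:junta}
Let $\eta\in(0,1]$. A channel of degree at most $d$ and Kraus rank at most $r$ has at
most $C(d,\eta)\,r^{1+\eta}$ relevant qubits. For every $d$ and $r$, some such channel
has $(3^{d/2}-1)\,r$ relevant qubits.
\end{restatable}

For fixed $d$, optimizing $\eta$ gives the upper bound $r^{1+O(1/\log\log r)}$.
Equivalently, a constant-degree channel that acts on all of its $n$ qubits needs
$(1-o(1))\log_2n$ qubits of environment, essentially as many as it takes to name the
location of one error. This holds however weakly the channel acts on each qubit. Exact
trace preservation is essential, since the single Kraus operator $\frac1n\sum_iZ_i$
defines a trace non-increasing map with $n$ relevant qubits.

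The closest earlier statement we know of is the conjecture of Montanaro and Osborne that
low-degree Hermitian unitaries are juntas~\cite{MO10} (see
also~\cite[Section~1.3]{ADEP24}). Its qualitative form is contained in the case $r=1$.
Our concern here is the dependence on $r$, for which we know of no bound in the
literature.

\paragraph{Remark on quantum query algorithms.}
Theorem~\ref{thm:junta} has content even for diagonal Kraus operators. In that case it
says that a degree-$k$ polynomial from $\{-1,1\}^n$ to the unit sphere of $\CC^r$ depends
on at most $r^{1+o(1)}$ variables, for fixed $k$. The final state of a $k$-query quantum
algorithm is such a polynomial of the input~\cite{BBC01}. Hence, if this vector depends
on all $n$ input bits, then the final states span a space of dimension at least
$n^{1-o(1)}$, whatever the algorithm does to uncompute its workspace.

\subsection{Result 2: The Pauli spectrum below the Bohnenblust--Hille exponent}

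The $\BH$ inequality of~\cite{ADEP24} bounds the $\ell_p$-norm of $\widehat\Phi$ for
$p=2d/(d+1)$. For every smaller $p$ we determine its rate of growth in the Kraus rank.

\begin{restatable}{theorem}{spectrum}\label{thm:spectrum}
Let $0<p<2d/(d+1)$ and $\gamma=d-p(d+1)/2$. For every $\eta\in(0,1]$,
\[
 \tfrac12\,r^{\gamma}\;\leq\;\sup_\Phi\sum_{x,y}|\widehat\Phi(x,y)|^p
 \;\leq\;C(d,\eta)\,r^{(1+\eta)\gamma},
\]
where $\Phi$ ranges over the channels of degree at most $d$ and Kraus rank at most $r$ on
any number of qubits.
\end{restatable}

As $\gamma>0$, the lower bound shows that complete positivity and trace preservation do
not allow a smaller exponent in the $\BH$ inequality. For $p=1$ the supremum is
$r^{(d-1)/2+o(1)}$. The channel $\Phi(\rho)=U\rho U^*$ has rank one and satisfies
$\|\widehat\Phi\|_1=\|\widehat U\|_1^2$, so in particular
\cite[Question~4]{ADEP24} has a positive answer.

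\subsection{Result 3: Learning in diamond norm}

Small Kraus rank does not by itself make a channel easy to learn, since the number of
queries remains exponential in $n$~\cite{CGO26}. Small degree does not remove the
dependence on $n$ either. Indeed, a query to $\rho\mapsto\sum_{i\leq r}p_iZ_i\rho Z_i$
can be simulated with one sample from $p$, and the diamond distance between two such
channels is the $\ell_1$-distance between their distributions. Learning them therefore
takes $\Omega(r/\eps^2)$ queries for $2\leq r\leq n$ (see~\cite{Can20}). The two
assumptions together do suffice.

\begin{restatable}{theorem}{learning}\label{thm:learning}
Let $\eta\in(0,1]$ and $\eps,\delta\in(0,1)$. An $n$-qubit channel of degree at most $d$
and Kraus rank at most $r$ can be learned to error $\eps$ in diamond norm, with
probability at least $1-\delta$, using
$C(d,\eta)\,r^{3d(1+\eta)/2}\,\eps^{-2}\log(2/\delta)$ queries.
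\end{restatable}

As in~\cite{ADEP24}, the learner outputs the Pauli coefficients of a superoperator. The
algorithm is their procedure of sampling and then estimating, with tomography in the
second stage, and the stronger guarantee comes from Theorem~\ref{thm:junta}. A general
learner for junta channels~\cite{BY23} would be exponential in the number of relevant
qubits, whereas our bound is polynomial in $r$. For unitaries that are promised to be
sparse or nearly sparse, diamond-norm learners were given in~\cite{GL25,HH26}.

\paragraph{Future directions.}
We have determined the exponent of $r$ in Theorems~\ref{thm:junta}
and~\ref{thm:spectrum}, but we have not removed the factor $r^{o(1)}$. Also, our
constants are doubly exponential in $d\log d$, while the examples are singly exponential
in $d$. We expect that $2^{O(d)}r$ is the true bound in Theorem~\ref{thm:junta}. We do
not claim that the exponent in Theorem~\ref{thm:learning} is optimal.

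\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$, and $|v|$ for the Euclidean norm of a vector. A
\emph{sign} is a uniformly random element of $\{-1,1\}$. For a set $Q$ of coordinates,
$z^Q=\prod_{i\in Q}z_i$ and $\partial_Q=\prod_{i\in Q}\partial_i$.

\subsection{Pauli analysis}

Let $\sigma_0,\dots,\sigma_3$ be $I,X,Y,Z$. For a string $x$ over $\{0,1,2,3\}$, let
$\sigma_x=\bigotimes_i\sigma_{x_i}$, $\supp(x)=\{i:x_i\neq0\}$ and $|x|=|\supp(x)|$.

\paragraph{Columns.}
A \emph{column} of height $r$ on $h\geq0$ qubits is a tuple of $h$-qubit operators
$A_1,\dots,A_r$, regarded as the single operator
\[
 A=\sum_{x\in\{0,1,2,3\}^h}\widehat A(x)\otimes\sigma_x,\qquad \widehat A(x)\in\CC^r.
\]
Thus $A^*A'=\sum_\ell A_\ell^*A'_\ell$. The \emph{spectrum} of $A$ is the set of $x$ with
$\widehat A(x)\neq0$, and its \emph{degree} is the largest $|x|$ in the spectrum.

If $\Phi(\rho)=\sum_{\ell\leq r}K_\ell\rho K_\ell^*$ is a channel, then the column $V$ of
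its Kraus operators satisfies
\begin{equation}\label{eq:gram}
 V^*V=I,\qquad \widehat\Phi(x,y)=\widehat V(y)^*\,\widehat V(x).
\end{equation}
Conversely, every column with $V^*V=I$ defines a channel. Since
$\widehat\Phi(x,x)=|\widehat V(x)|^2$, the degree of $\Phi$ is twice that of $V$. The
relevant qubits are those in the support of some string in the spectrum of $V$. If there
are at most $s\geq1$ of them and $V$ has degree at most $k$, the spectrum has at most
$(4s)^k$ elements.

\paragraph{Symbols.}
The \emph{symbol} of a column $A$ is the multilinear polynomial
\[
 a(b)=\sum_x\widehat A(x)\prod_{q\in\supp(x)}b_{q,x_q},\qquad b\in\R^{[h]\times[3]}.
\]
If $\|b\|_\infty\leq1/2$, then
$\rho_b=\bigotimes_q\frac12(I+\sum_{\alpha}b_{q,\alpha}\sigma_\alpha)$ is a state and
$a(b)=(\Tr[\rho_bA_\ell])_{\ell\leq r}$.

\subsection{Inequalities}

If $P$ is a vector-valued multilinear polynomial and $g$ is a vector of independent
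signs, then Taylor's formula and Parseval's identity give
\begin{equation}\label{eq:parseval}
 \E_g|P(v+\theta g)|^2=\sum_Q\theta^{2|Q|}\,|\partial_QP(v)|^2.
\end{equation}

\begin{fact}\label{fact:hyper}
Let $P_1,\dots,P_l$ be polynomials of degree at most $\Delta$ in a common family of
independent signs, with values in Euclidean spaces. Then
$\E\prod_i|P_i|^2\leq(2l-1)^{l\Delta}\prod_i\E|P_i|^2$.
\end{fact}
\begin{proof}
By expanding the squared norms we may assume that the $P_i$ are real-valued. Now apply
H\"older's inequality and Bonami's inequality
$\|P_i\|_{2l}\leq(2l-1)^{\Delta/2}\|P_i\|_2$~\cite[Theorem~9.21]{OD14}.
\end{proof}

\begin{fact}\label{fact:interp}
Let $\xi$ be the average of $k$ independent signs, and let $P$ be a vector-valued
polynomial of degree at most $k$ in one variable. Then
$|P'(0)|^2\leq k^{2k+2}\,\E|P(\xi)|^2$.
\end{fact}
\begin{proof}
The variable $\xi$ takes $k+1$ values in $[-1,1]$, spaced $2/k$ apart, each with
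probability at least $2^{-k}$. Each Lagrange polynomial for these nodes is a product of
$k$ affine functions whose values and slopes at $0$ have modulus at most $k/2$. Hence
$|P'(0)|\leq k(k/2)^k\,2^k\,\E|P(\xi)|$, and the claim follows from Cauchy--Schwarz.
\end{proof}

The next two results are needed only for Theorems~\ref{thm:spectrum}
and~\ref{thm:learning}, respectively.

\begin{theorem}[{\cite[Theorem~12]{ADEP24}}]\label{thm:BH}
There is an absolute constant $C$ such that every channel of degree at most $d$ satisfies
$\big(\sum_{x,y}|\widehat\Phi(x,y)|^{2d/(d+1)}\big)^{(d+1)/2d}\leq C^d$.
\end{theorem}

\begin{theorem}[\cite{OW16}]\label{thm:OW}
From $t$ copies of an $M$-dimensional state $\rho$ one can produce a matrix
$\widetilde\rho$ with $\E\|\widetilde\rho-\rho\|_F^2\leq4M/t$, where $\|\cdot\|_F$ is the
Frobenius norm.
\end{theorem}

\section{Bounding the number of relevant qubits}

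In this section we prove Theorem~\ref{thm:junta}. The case $d=2$ shows where the rank
enters. Choose for each relevant qubit $i$ a non-zero coefficient $v_i\in\CC^r$ of $V$
whose string is supported on $i$. The weight-two terms of $V^*V=I$ give
$v_i^*v_{i'}+v_{i'}^*v_i=0$ for $i\neq i'$. So the $v_i$ are orthogonal in $\R^{2r}$, and
there are at most $2r$ of them. In higher degree we use the following replacement for
this orthogonality argument.

\begin{proposition}\label{prop:main}
Let $1\leq j\leq k$, and let $E$ be a finite set with $h+|E|\leq n$. For each
$j$-element set $S\subseteq E$, let $A_S$ be a column of height $r$ and degree at most
$k-j$ on $h$ qubits. Assume that
\begin{equation}\label{eq:relation}
 \sum_{S\subseteq U,\ |S|=j}A_S^*A_{U\setminus S}=0
 \qquad\text{for all }U\subseteq E\text{ with }|U|=2j,
\end{equation}
and that $E$ is the disjoint union of $j$-element sets $S_1,\dots,S_m$ with
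$A_{S_1},\dots,A_{S_m}\neq0$. Then, for every integer $T\geq1$,
\[
 m\leq\exp\big((k+1)^{O(T)}\big)\cdot r\,n^{(k-1)/T}.
\]
\end{proposition}

We keep these hypotheses in Sections~\ref{sec:classical} and~\ref{sec:ascent}, and we
assume that $m\geq1$.

\subsection{Reduction to a classical polynomial}\label{sec:classical}

We first compare a column with its symbol.

\begin{lemma}\label{lem:symbol}
Let $A$ be a column of degree at most $k$ with symbol $a$, and let
$\|b\|_\infty\leq1/2$. Then
\[
 |a(b)|^2\leq\Tr[\rho_bA^*A]\leq3^k\sum_{Q\subseteq[h]\times[3]}|\partial_Qa(b)|^2.
\]
\end{lemma}
\begin{proof}
The first inequality is the sum over $\ell$ of the Cauchy--Schwarz inequalities
$|\Tr[\rho_bA_\ell]|^2\leq\Tr[\rho_bA_\ell^*A_\ell]$. For the second, put $\tau_{q,0}=I$,
$\tau_{q,\alpha}=\sigma_\alpha-b_{q,\alpha}I$ for $\alpha\in[3]$, and
$\tau_x=\bigotimes_q\tau_{q,x_q}$. Substituting
$\sigma_\alpha=b_{q,\alpha}I+\tau_{q,\alpha}$ on each qubit $q$ gives
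\[
 A=\sum_{|x|\leq k}\partial_{Q(x)}a(b)\otimes\tau_x,
 \qquad Q(x)=\{(q,x_q):q\in\supp(x)\}.
\]
The state $\rho_b$ is a product state in which each $\tau_{q,\alpha}$ with
$\alpha\neq0$ has mean zero. Hence $\Tr[\rho_b\tau_x\tau_y]=0$ unless
$\supp(x)=\supp(y)$. The block of this Gram matrix that belongs to a given support is a
tensor product of at most $k$ positive semidefinite $3\times3$ matrices, with traces
$\sum_\alpha(1-b_{q,\alpha}^2)\leq3$. Its operator norm is therefore at most $3^k$, which
proves the claim.
\end{proof}

Let $B=[h]\times[3]$ and let $a_S$ be the symbol of $A_S$. Given weights
$w\in[0,\infty)^E$, define
\[
 a_w(b,z)=\sum_{S}w^Sz^S\,a_S(b),\qquad (b,z)\in\R^B\times\R^E.
\]
This is a multilinear polynomial of degree at most $k$ in at most $3n$ variables. We
regard its values as vectors in $\R^{2r}$.

\begin{lemma}\label{lem:pointwise}
For all $w$, all $z\in\R^E$ and all $b$ with $\|b\|_\infty\leq1/2$,
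\[
 |a_w(b,z)|^2\leq3^k\sum_{\substack{Q\subseteq B\cup E\\ Q\cap E\neq\emptyset}}
 \big(z^{Q\cap E}\big)^2\,|\partial_Qa_w(b,z)|^2.
\]
\end{lemma}
\begin{proof}
For $R\subseteq E$ consider the column $F_R=\sum_{S\supseteq R}w^Sz^SA_S$, whose symbol
is $z^R\partial_Ra_w(\cdot,z)$. The sum $\sum_{R\subseteq S\cap S'}(-1)^{|R|}$ equals $1$
if $S$ and $S'$ are disjoint and $0$ otherwise. Thus
\[
 \sum_{R\subseteq E}(-1)^{|R|}F_R^*F_R
 =\sum_{|U|=2j}w^Uz^U\sum_{S\subseteq U,\ |S|=j}A_S^*A_{U\setminus S}=0
\]
by~\eqref{eq:relation}. It follows that
$\Tr[\rho_bF_\emptyset^*F_\emptyset]\leq\sum_{R\neq\emptyset}\Tr[\rho_bF_R^*F_R]$. Apply
the first inequality of Lemma~\ref{lem:symbol} to the left side, and the second to each
term on the right side.
\end{proof}

\subsection{A balanced gradient ascent}\label{sec:ascent}

We fix the parameters
\[
 \theta=\frac1{2T},\quad \Delta=(k+1)^{T+1},\quad \Gamma=(2k+1)^{(k+1)\Delta},\quad
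 \Lambda=3^k(2T)^{4k}\,\Gamma,\quad \lambda=2\Lambda\,n^{(k-1)/T}.
\]
For $0\leq t\leq T$, let $g_t\in\{-1,1\}^{B\cup E}$ and $u_t\in\{-1,1\}^{2r}$ be uniform,
and let $\xi_t$ be an average of $k$ signs, with all these signs independent. Given $w$,
we define random points $X_t,Y_t\in\R^{B\cup E}$ as follows. Start from $X_0=0$. For
$0\leq t\leq T$ set
\[
 Y_t=X_t+\theta g_t,\qquad J_{t,i}=\partial_ia_w(Y_t)\in\R^{2r}\quad(i\in E),
\]
and for $t<T$ set
\[
 X_{t+1}=Y_t+\xi_t\,y_t,\qquad
 y_{t,i}=\begin{cases}\lambda^{-t/2}\langle u_t,J_{t,i}\rangle&\text{if }i\in E,\\
 0&\text{if }i\in B.\end{cases}
\]
The \emph{influence} of $i\in E$ at time $t$ is
\begin{equation}\label{eq:influence}
 I_{t,i}(w)=\E|J_{t,i}|^2=\sum_{Q\ni i}\theta^{2(|Q|-1)}\,\E|\partial_Qa_w(X_t)|^2
 \geq\theta^{2k}\sum_{Q\ni i}\E|\partial_Qa_w(X_t)|^2.
\end{equation}
Here we used~\eqref{eq:parseval}, the independence of $g_t$ and $X_t$, and that
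$\partial_Qa_w=0$ for $|Q|>k$. Note that the weights affect both the polynomial and the
law of the points. We now choose them.

\begin{lemma}[Balancing]\label{lem:balance}
Let $I_i(w)=\max_{0\leq t\leq T}\lambda^{-t}I_{t,i}(w)$. There is a $w$ such that
$I_i(w)\leq1$ for every $i\in E$, with equality for at least $m$ indices $i$.
\end{lemma}
\begin{proof}
Each $I_{t,i}$ is a finite average of polynomials in $w$, so $I_i$ is continuous. If
$w_i=0$, then $\partial_ia_w=0$ and so $I_i(w)=0$. Since the columns $A_{S_l}$ are
non-zero, we can fix $W\geq1$ such that
\[
 \theta^{2k}W^{2j}\max_x|\widehat A_{S_l}(x)|^2>1\qquad\text{for all }l\in[m].
\]
Consider the continuous map of $[0,W]^E$ to itself that replaces each $w_i$ by the point
of $[0,W]$ nearest to $w_i+1-I_i(w)$. By Brouwer's theorem it has a fixed point $w$. No
coordinate of $w$ is $0$, because such a coordinate would be sent to $1$. If $0<w_i<W$,
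then $I_i(w)=1$. If $w_i=W$, then $I_i(w)\leq1$.

Suppose that $w_i=W$ for all $i$ in some $S_l$. The vectors
$\partial_Qa_w(X_0)=\partial_Qa_w(0)$ are the coefficients of $a_w$, and those with
$Q\cap E=S_l$ include all the vectors $W^j\widehat A_{S_l}(x)$. By~\eqref{eq:influence}
and the choice of $W$ we get $I_{0,i}(w)>1$ for $i\in S_l$, a contradiction. Hence each
of the $m$ disjoint sets $S_l$ contains an index with $I_i(w)=1$.
\end{proof}

From now on $w$ is given by Lemma~\ref{lem:balance}, and we write $a=a_w$ and
$I_{t,i}=I_{t,i}(w)$.

\begin{lemma}[Moments]\label{lem:moments}
Let $v$ be one of the random points $X_t,Y_t$ with $t\leq T$. If $|R|\leq k$ and $P$ is a
vector-valued polynomial of degree at most $k$, then
\[
 \E\big[(v^R)^2\,|P(v)|^2\big]\leq(2T)^{2k}\,\Gamma\;\E|P(v)|^2.
\]
\end{lemma}
\begin{proof}
The coordinates of $Y_0$ have degree $1$ in the underlying signs. If those of $Y_t$ have
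degree at most $e\geq1$, then those of $X_{t+1}$ and $Y_{t+1}$ have degree at most
$\max\{e,(k-1)e+2\}\leq(k+1)e$. So the coordinates of $v$ have degree at most $(k+1)^T$,
and $P(v)$ has degree at most $\Delta$.

Next, $\E y_{t,i}^2=\lambda^{-t}I_{t,i}\leq1$ for $i\in E$, and $|\xi_t|\leq1$. By the
triangle inequality, each coordinate of $v$ has $L_2$-norm at most
$(T+1)\theta+T\leq2T$. Now apply Fact~\ref{fact:hyper} to the at most $k+1$ factors $v_i$
($i\in R$) and $P(v)$.
\end{proof}

The next lemma says that the influences cannot grow by a factor $\lambda$ at every step.

\begin{lemma}[A good time]\label{lem:time}
There is a $t<T$ such that $\sum_{i\in E}I_{t,i}\geq\lambda^tm/T$.
\end{lemma}
\begin{proof}
We have $J_{T,i}=\sum_{Q}\partial_Qa(0)\,Y_T^{Q\setminus\{i\}}$, where the sum is over
the at most $(3n)^{k-1}$ sets $Q\ni i$ with $|Q|\leq k$. Therefore
\[
 I_{T,i}\leq\Big(\sum_{Q}|\partial_Qa(0)|^2\Big)\sum_Q\E\big(Y_T^{Q\setminus\{i\}}\big)^2
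 \leq\theta^{-2k}I_{0,i}\cdot(3n)^{k-1}(2T)^{2k}\,\Gamma\leq\Lambda n^{k-1}<\lambda^T.
\]
The first inequality is Cauchy--Schwarz, the second uses~\eqref{eq:influence} and
Lemma~\ref{lem:moments} with $P=1$, and the third uses $I_{0,i}\leq1$. Consequently,
every index with $I_i(w)=1$ satisfies $I_{t,i}=\lambda^t$ for some $t<T$. There are at
least $m$ such indices, so at least $m/T$ of them share the same $t$.
\end{proof}

The following lemma is the only place where the height $r$ of the columns is used.

\begin{lemma}[Gain of one step]\label{lem:gain}
For every $t<T$,
\[
 \E|a(X_{t+1})|^2\geq\frac{\big(\sum_{i\in E}I_{t,i}\big)^2}{2r\,k^{2k+2}\,\lambda^t}.
\]
\end{lemma}
\begin{proof}
Let $G=\sum_{i\in E}J_{t,i}J_{t,i}^{\mathsf T}$. This is a positive semidefinite
$2r\times2r$ matrix that is independent of $u_t$, and $\E\Tr G=\sum_iI_{t,i}$. For fixed
$Y_t$ and $u_t$, the polynomial $\xi\mapsto a(Y_t+\xi y_t)$ has derivative
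$\sum_iy_{t,i}J_{t,i}=\lambda^{-t/2}Gu_t$ at $0$. Hence
\[
 k^{2k+2}\lambda^t\,\E|a(X_{t+1})|^2\geq\E|Gu_t|^2=\E\Tr[G^2]
 \geq\frac{\E(\Tr G)^2}{2r}\geq\frac{(\E\Tr G)^2}{2r}.
\]
The first inequality is Fact~\ref{fact:interp}, the second is Cauchy--Schwarz for the
eigenvalues of $G$, and the third is Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Take $t$ from Lemma~\ref{lem:time}. The $B$-coordinates of $X_{t+1}$ are sums of
$t+1\leq T$ terms $\pm\theta$, so they lie in $[-1/2,1/2]$. We may thus apply
Lemma~\ref{lem:pointwise} at $X_{t+1}$, and we obtain
\begin{align*}
 \E|a(X_{t+1})|^2
 &\leq3^k(2T)^{2k}\,\Gamma\sum_{Q\cap E\neq\emptyset}\E|\partial_Qa(X_{t+1})|^2\\
 &\leq\Lambda\sum_{i\in E}I_{t+1,i}\;\leq\;\Lambda\,\lambda^{t+1}\,km.
\end{align*}
The first inequality combines Lemmas~\ref{lem:pointwise} and~\ref{lem:moments}, the
second is~\eqref{eq:influence}, and the third uses Lemma~\ref{lem:balance} and
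$|E|=jm\leq km$. On the other hand, Lemmas~\ref{lem:time} and~\ref{lem:gain} give
\[
 \E|a(X_{t+1})|^2\geq\frac{\lambda^tm^2}{2r\,k^{2k+2}\,T^2}.
\]
Comparing the two bounds,
\[
 m\leq2k^{2k+3}T^2\Lambda\lambda\,r=4k^{2k+3}T^2\Lambda^2\cdot r\,n^{(k-1)/T}.
\]
Finally, $4k^{2k+3}T^2\Lambda^2\leq\exp((k+1)^{O(T)})$ by the choice of $\Lambda$.
\end{proof}

\subsection{From disjoint monomials to juntas}

We can now prove our first result.

\junta*

\begin{proof}
We begin with the upper bound. After discarding the other qubits, we may assume that all
$n\geq1$ qubits are relevant. Let $V$ be a column of $r$ Kraus operators, which has
degree at most $k$. Put $T=\lceil2k/\eta\rceil$, and let $M$ be the bound on $m$ in
Proposition~\ref{prop:main}. We construct sets of qubits
$\emptyset=H_k\subseteq H_{k-1}\subseteq\dots\subseteq H_0$, with
$|H_{j-1}\setminus H_j|\leq kM$, such that
\begin{equation}\label{eq:layers}
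 |\supp(x)\setminus H_j|\leq j\qquad\text{for every $x$ in the spectrum of $V$}.
\end{equation}

This holds for $j=k$. Suppose that it holds for some $j\geq1$, and write
$V=\sum_{|y|\leq j}V_y\otimes\sigma_y$, where $y$ ranges over the strings on
$[n]\setminus H_j$ and $V_y$ is a column on $H_j$ of degree at most $k-|y|$. Choose a
maximal family of strings $y^1,\dots,y^m$ of weight $j$, with $V_{y^l}\neq0$, whose
supports $S_1,\dots,S_m$ are pairwise disjoint. Let $E=S_1\cup\dots\cup S_m$, and give
each $i\in S_l$ the letter $\alpha_i=y^l_i$. For $S\subseteq E$, let $\alpha(S)$ be the
string equal to $\alpha_i$ for $i\in S$ and to $0$ elsewhere. For $|S|=j$ put
$A_S=V_{\alpha(S)}$, so that $A_{S_l}=V_{y^l}\neq0$.

Let $U\subseteq E$ have $2j$ elements. If $|y|,|y'|\leq j$ and $\sigma_y\sigma_{y'}$ is
proportional to $\sigma_{\alpha(U)}$, then the supports of $y$ and $y'$ partition $U$.
This forces $y=\alpha(S)$ and $y'=\alpha(U\setminus S)$ with $|S|=j$, and then
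$\sigma_y\sigma_{y'}=\sigma_{\alpha(U)}$. So the left side of~\eqref{eq:relation} is the
coefficient of $\sigma_{\alpha(U)}$ in $V^*V=I$, and it vanishes.
Proposition~\ref{prop:main} now gives $m\leq M$. Set $H_{j-1}=H_j\cup E$. By maximality,
the support of every $y$ with $|y|=j$ and $V_y\neq0$ meets $E$, so~\eqref{eq:layers}
holds for $j-1$.

By~\eqref{eq:layers}, $H_0$ contains every relevant qubit. Since $(k-1)/T\leq\eta/2$,
\[
 n\leq k^2M\leq C(d,\eta)\,r\,n^{\eta/2}.
\]
As $(1-\eta/2)^{-1}\leq1+\eta$, we conclude that $n\leq(C(d,\eta)\,r)^{1+\eta}$, which is
a bound of the stated form.

For the example we use the ternary tree of anticommuting Pauli strings
from~\cite{JKMN20}. Let $U_0=1$, an operator on no qubits, and let
\[
 U_{j}=\tfrac1{\sqrt3}\big(X\otimes U_{j-1}'+Y\otimes U_{j-1}''+Z\otimes U_{j-1}'''\big),
\]
where $X,Y,Z$ act on one new qubit and the three copies of $U_{j-1}$ act on disjoint sets
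of qubits. The three summands anticommute. By induction, $U_k$ is a Hermitian unitary of
degree $k$ that acts non-trivially on $(3^k-1)/2$ qubits. Take copies
$U^{(1)},\dots,U^{(2r)}$ of $U_k$ on disjoint sets of qubits, and set
$K_\ell=(U^{(2\ell-1)}+\mathrm i\,U^{(2\ell)})/\sqrt{2r}$. The copies commute, so
$K_\ell^*K_\ell=I/r$. These Kraus operators define a channel of degree $d$ with
$(3^k-1)r$ relevant qubits.
\end{proof}

\section{The Pauli spectrum of low-rank channels}

In this section we prove our second result.

\spectrum*

\begin{proof}
By Theorem~\ref{thm:junta}, $\Phi$ has at most $s=C(d,\eta)r^{1+\eta}$ relevant qubits.
By~\eqref{eq:gram}, $\widehat\Phi$ then has at most $(4s)^d$ non-zero entries. With
$q=2d/(d+1)$, H\"older's inequality and Theorem~\ref{thm:BH} give
\[
 \sum_{x,y}|\widehat\Phi(x,y)|^p
 \leq(4s)^{d(1-p/q)}\Big(\sum_{x,y}|\widehat\Phi(x,y)|^q\Big)^{p/q}
 \leq(4s)^\gamma\,C^{dp},
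\]
which is the upper bound.

For the lower bound we start from the state of the Forrelation algorithm~\cite{AA15},
which also underlies the flat unitaries presented in~\cite[Section~4]{SVZ26}. Most pairs
of its coefficient vectors are orthogonal, so we compose it with a map that preserves
real inner products and creates imaginary ones.

Let $r'$ be the largest power of two with $r'\leq r$, and let $N=2r'>r$. Let $F$ and $F'$
be real orthogonal matrices of orders $N$ and $r'$, with entries $\pm N^{-1/2}$ and
$\pm r'^{-1/2}$ respectively. Define the real-linear isometry $L:\R^N\to\CC^{r'}$ by
$L(v,v')=v+\mathrm i\,F'v'$. For $z^1,\dots,z^k\in\{-1,1\}^N$, the vector
\[
 f(z^1,\dots,z^k)=L\big(\Diag(z^k)F\cdots\Diag(z^2)F\Diag(z^1)Fe_1\big)
\]
has norm $1$. Replacing each of the $kN$ variables by the operator $Z$ on a qubit of its
own therefore gives a column $V$ of height $r'$ and degree $k$ with $V^*V=I$.

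The coefficient of $z^1_{i_1}\cdots z^k_{i_k}$ in $f$ is $\pm N^{-k/2}Le_{i_k}$. If
exactly one of $i,i'$ is at most $r'$, then $|(Le_{i'})^*Le_i|=r'^{-1/2}\geq N^{-1/2}$.
By~\eqref{eq:gram}, the channel defined by $V$ has at least $N^d/2$ Pauli coefficients of
modulus at least $N^{-(d+1)/2}$. Hence
$\sum_{x,y}|\widehat\Phi(x,y)|^p\geq N^\gamma/2\geq r^\gamma/2$.
\end{proof}

\section{Learning low-rank channels in diamond norm}

It remains to prove the learning result.

\learning*

\begin{proof}
Apply $\Phi$ to one half of each of $n$ EPR pairs. In the Bell basis, the density matrix
of the resulting state is $\widehat\Phi$~\cite[Lemma~8]{BY23}, so each query provides one
copy of this state. Let $s$ be the bound of Theorem~\ref{thm:junta} with parameter
$\eta/2$, and let $D=(4s)^k$. At most $D$ strings $x$ have $\widehat\Phi(x,x)\neq0$.

\begin{algorithm}[H]
\caption{Learning a channel of low degree and low Kraus rank}
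\textbf{Input}: Query access to $\Phi$, and the parameters $D,\eps,\delta$
\begin{algorithmic}[1]
\State Let $\tau=\eps^2/(16D^3)$
\State Measure $\lceil\tau^{-1}\ln(2D/\delta)\rceil$ copies of $\widehat\Phi$ in the Bell
basis, and let $\mathcal X$ be the set of outcomes
\State Use fresh copies to find an estimate $\widetilde M$ of the block
$(\widehat\Phi(x,y))_{x,y\in\mathcal X}$ with Frobenius error at most $\beta=\eps/(2D)$
\end{algorithmic}
\textbf{Output}: $\widetilde\Phi(\rho)=\sum_{x,y\in\mathcal X}\widetilde M(x,y)\,
\sigma_x\rho\,\sigma_y$
\end{algorithm}

We always have $|\mathcal X|\leq D$. By a union bound, with probability at least
$1-\delta/2$ the set $\mathcal X$ contains every $x$ with $\widehat\Phi(x,x)\geq\tau$.

To implement Step~3, measure whether the state lies in the span of $\mathcal X$, and
replace it by a fixed orthogonal state if it does not. This produces a state of dimension
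at most $D+1$ that contains the required block. By Theorem~\ref{thm:OW} and Markov's
inequality, $O(D/\beta^2)$ copies give an estimate within $\beta/3$ with probability at
least $3/4$. Repeat this $O(\log(2/\delta))$ times, and select an estimate that lies
within $2\beta/3$ of more than half of the estimates. With probability at least
$1-\delta/2$, more than half of the estimates are within $\beta/3$ of the true state. In
that case the selection is possible and has error at most $\beta$.

Assume that both steps succeed. Each map $\rho\mapsto\sigma_x\rho\,\sigma_y$ has diamond
norm $1$, so
\begin{align*}
 \|\Phi-\widetilde\Phi\|_\diamond
 &\leq\sum_{x,y\in\mathcal X}|\widehat\Phi(x,y)-\widetilde M(x,y)|
   +\sum_{(x,y)\notin\mathcal X\times\mathcal X}|\widehat\Phi(x,y)|\\
 &\leq D\beta+2\sum_{x\notin\mathcal X}\widehat\Phi(x,x)^{1/2}
   \sum_y\widehat\Phi(y,y)^{1/2}\\
 &\leq D\beta+2D\sqrt\tau\cdot\sqrt D=\eps.
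\end{align*}
The second inequality uses Cauchy--Schwarz and that $\widehat\Phi$ is positive
semidefinite. The third uses that $\widehat\Phi$ has trace $1$ and at most $D$ non-zero
diagonal entries. The number of queries is $O(D^3\eps^{-2}\log(2D/\delta))$. Since
$D^3=C(d,\eta)\,r^{3d(1+\eta/2)/2}$ and $\ln r\leq r^\eta/\eta$, this is within the
stated bound.
\end{proof}

\end{document}
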